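# ON-LINE LEARNING OF WEIGHTED AVERAGES UNDER ALL CONVEX LOSSES AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line learning of weighted averages of $n$ variables, with data in $[0,1]$ and arbitrary noise. For every convex loss $\ell$ of the absolute error, we determine the optimal worst-case total loss, up to scaling the errors by an absolute constant. It is $\max_{0<z\le1}\ell(z)\ln(1+nz^2)/z^2$ plus the loss $N$ of the best weighted average. A single exponential-time algorithm attains this for all $\ell$ simultaneously, without knowing $N$ or the number of trials. A polynomial-time version does the same for all convex losses that are concave on a log-log plot, including the powers, the Huber losses and the insensitive losses. For the remaining convex losses it loses at most a factor $O(\log\log n)$ in the first term. In particular, the optimal total absolute error is $\Theta(\sqrt n+N)$, and it is attained in polynomial time.

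**Key words.** On-line learning; linear functions; worst-case loss bounds; absolute loss; robust regression; volumetric barrier.

**Subject classifications.** 68T05, 68Q32.

## 1. Introduction

Suppose that each evening a power company receives $n$ forecasts of the next day's demand and must announce one figure. One of its customers pays in proportion to the error, another in proportion to the squared error, and a third pays nothing unless the error exceeds a reserve. Each customer compares the announcements with the weighted average of the forecasts that would have been best by that customer's own measure. We show that one sequence of announcements can serve them all, with worst-case guarantees essentially as good as if the company had worked for each alone.

Formally, on trial $t$ an algorithm sees an instance $x_t\in[0,1]^n$, predicts a number $\lambda_t$, and receives a response $\rho_t\in[0,1]$. Its loss is $\sum_t\ell(|\lambda_t-\rho_t|)$, where $\ell$ is nonnegative and convex with $\ell(0)=0$. Let $N$ be the least loss of a fixed weighted average $\mu\cdot x_t$. For the square loss, Littlestone, Long & Warmuth (1995) showed that the optimal worst-case loss is $\Theta(\ln n+N)$, however many trials there are. They asked for optimal algorithms for other losses, and singled out the absolute loss. For that loss they reported the noise-free bounds of Bernstein (1992), which are $O(\sqrt{n\log n})$ and $\Omega(\sqrt n)$.

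We answer the question for every convex loss. Define
$$B_\ell(n)=\max_{0<z\le1}\ \ell(z)\,\frac{\ln(1+nz^2)}{z^2}.$$
We give a deterministic algorithm $A^*$ such that, on every sequence and for all $\ell$ at the same time,
$$\sum_t\ell\bigl(|\lambda_t-\rho_t|/C\bigr)\le B_\ell(n)+N,\tag{1.1}$$
where $C$ is an absolute constant. The best weighted average may be different for each $\ell$. Conversely, if $\ell(1)>0$, any deterministic algorithm can be forced to have $\sum_t\ell(22|\lambda_t-\rho_t|)\ge B_\ell(n)+N$, even if it is told $\ell$ and the bound $N$. When $\ell(2z)=O(\ell(z))$, as for a fixed power, this is optimality to within a constant factor in the usual sense.

The algorithm $A^*$ takes exponential time. We also give a version $A$ whose time on trial $t$ is polynomial in $n$, $\log t$ and the precision of the data. It satisfies (1.1) for all convex losses for which $\ln\ell(z)$ is concave in $\ln z$. For other convex losses it satisfies (1.1) with $B_\ell(n)$ multiplied by $O(\log\log n)$. The following losses are all of the first kind.

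| Loss $\ell(z)$ | Order of $B_\ell(n)$ |
|---|---|
| $z$ | $\sqrt n$ |
| $z^p$, $1\le p<2$ | $n^{1-p/2}\min\{\ln n,\ 1/(2-p)\}$ |
| $z^p$, $p\ge2$ | $\ln n$ |
| Huber loss with threshold $n^{-1/2}\le\delta\le1$ | $\ln(1+n\delta^2)$ |
| $\max\{z-\delta,0\}$, $n^{-1/2}\le\delta\le1/2$ | $\ln(1+n\delta^2)/\delta$ |

The first line closes Bernstein's gap and allows arbitrary noise. We also show that a simultaneously optimal algorithm need not exist for other classes of functions.

How do these bounds compare with earlier ones? Gradient methods are tuned to one loss (Kivinen & Warmuth 1997, Cesa-Bianchi 1999). For the absolute loss they achieve the coefficient 1 on $N$, which we do not, but their additive term grows with the number $m$ of trials (Long 1996). Paes Leme *et al.* (2022) obtain absolute loss $O(N+n\log m)$ in a Euclidean setting with one-bit feedback. Daskalakis & Golowich (2022) and Doron-Arad *et al.* (2026) bound the noise-free loss for general classes by integrals over scales. Omniprediction (Gopalan *et al.* 2022) and U-calibration (Kleinberg *et al.* 2023, Frongillo *et al.* 2026) also serve many losses at once, through additive guarantees whose total grows with $m$. We know of no earlier bound of the form $O(\sqrt n+N)$, or of the form (1.1).

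Our algorithms run separate learners at the tolerances $1/2,1/4,1/8,\ldots$ and let the coarser ones restrict the finer ones. This resembles the method of Lepski (1990). Related hierarchies were used on-line by Liu *et al.* (2021) and by Daskalakis & Golowich (2022), whose rule is the closest to ours. Each trial is charged only to the coarsest tolerance that failed, so its noise is paid for once. Independent learners would give only $O(\ln^2n)$ for the square loss. We therefore let sets of tolerances share a learner, and choose among the sets by Weighted Majority (Littlestone & Warmuth 1994).

The main difficulty is to learn efficiently at one tolerance $\epsilon$. By Maurey's sampling argument (Pisier 1981), a weighted average is typically within $\epsilon$ of an average of $k\approx\epsilon^{-2}$ components. The usual relative entropy pays $k\ln n$, the logarithm of the number of *sequences* of $k$ components. We can afford only about $k\ln(n/k)$, the logarithm of the number of *multisets*. The same refinement occurs in the volume estimates of Carl & Pajor (1988).

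We therefore use the Bose–Einstein entropy, which counts multisets. It has too little curvature at large weights, so a large error need not force progress. We repair this with a log-determinant term, an idea taken from the volumetric barrier of Vaidya (1996) and its use in portfolio selection by Jézéquel *et al.* (2022). Barvinok & Hartigan (2010) combine the same entropy with a determinant to count integer points. Our determinant term need not be convex, and we keep the whole objective convex by limiting the number of stored examples.

## 2. Preliminaries

Throughout, $n\ge2$, "log" is the base 2 logarithm, and $O(\cdot)$ hides only absolute constants. Let $\Delta$ be the set of vectors in $[0,1]^n$ whose components sum to 1, and let $\bar v=(1/n,\ldots,1/n)$. A vector is *positive* if all its components are. When $\mu\in\Delta$ is fixed, we write $\xi_t=\mu\cdot x_t-\rho_t$.

A *loss function* is a convex $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$. It is continuous and nondecreasing, and
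$$a\,\ell(z)\le\ell(az)\qquad\text{for all }a\ge1.\tag{2.1}$$
We call $\ell$ *regular* if $\ln\ell(e^s)$ is a concave function of $s$ where it is finite.

For $k\ge1$ and $w\in\Delta$, define
$$R_k(w)=\sum_{i=1}^n\bigl(kw_i\ln(kw_i)-(1+kw_i)\ln(1+kw_i)\bigr).$$
Its Hessian at a positive $w$ is the diagonal matrix $P(w)$ with
$$P_{ii}(w)=\frac{k}{w_i(1+kw_i)}.$$
For positive $v$, let $D_k(w,v)=R_k(w)-R_k(v)-\nabla R_k(v)\cdot(w-v)$. This is a sum of $n$ nonnegative terms, one for each component.

LEMMA 2.1. *Let $w,v\in\Delta$ with $v$ positive.*

*(i) $D_k(w,\bar v)\le k\ln(1+n/k)+n\ln(1+k/n)$.*

*(ii) The $i$th term of $D_k(w,v)$ is at most $k\bigl(w_i\ln\frac{w_i}{v_i}-w_i+v_i\bigr)$, and at most $\frac{w_i}{v_i}-\ln\frac{w_i}{v_i}-1$.*

*(iii) The $i$th term is at least $\dfrac{k(w_i-v_i)^2}{2b_i(1+kb_i)}$, where $b_i=\max\{w_i,v_i\}$.*

PROOF. The components of $\nabla R_k(\bar v)$ are equal and $R_k\le0$. Hence $D_k(w,\bar v)\le-R_k(\bar v)$, which is (i). The other parts follow from Taylor's formula with integral remainder, because $k/(s(1+ks))$ is decreasing in $s$ and is at most $\min\{k/s,1/s^2\}$. □

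We measure the fit to an example with the even convex function
$$h(z)=z\arctan z-\tfrac12\ln(1+z^2),\qquad h''(z)=\frac1{1+z^2}.$$

LEMMA 2.2. *(i) $0\le h(z)\le2|z|$, and $h(z)\ge1/10$ when $|z|\ge1/2$.*

*(ii) $(\ln h'')''\ge-2h''$.*

*(iii) If $y=h''(z)(z-z_0)^2$, then $h(z)-h(z_0)-h'(z_0)(z-z_0)\ge\dfrac{y}{4(1+y)}$.*

PROOF. For (i), use $h(0)=h'(0)=0$, $|h'|\le2$, and $h''\ge4/5$ on $[0,1/2]$. For (ii), the left side is $-2(1-z^2)/(1+z^2)^2$. For (iii), between $z_0$ and $z$ we have $1/h''\le2(1+z^2)+2(z-z_0)^2$. □

LEMMA 2.3. (LITTLESTONE & WARMUTH 1994) *A pool has positive weights summing to at most 1. On each of $M$ occasions, the weights of a set holding at least half of the current total are halved. If a member with initial weight $\pi$ is halved $M'$ times, then $M\le3M'+4\ln(1/\pi)$.*

PROOF. Take logarithms in $\pi2^{-M'}\le(3/4)^M$. □

## 3. The basic learning algorithm

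The basic algorithm $E(\epsilon,v_1)$ has two parameters, a number $0<\epsilon\le1$ and a positive vector $v_1\in\Delta$. Put
$$K=2^{10},\qquad k=K/\epsilon^2,\qquad \nu=n\ln(1+k/n),$$
so that $1\le\nu\le k$.

The algorithm keeps a positive vector $v\in\Delta$, called the *anchor*, and a list $S$ of triples $(x_t,\rho_t,\tau_t)$. Initially $v=v_1$ and $S$ is empty. Each *tolerance* $\tau_t$ equals $2^{-r}\epsilon$ for an integer $r\ge0$, and the triple then has *weight* $\omega_t=4^{-r}$. Let $S_r$ be the part of $S$ with a given $r$, and let $W(S)$ be the total weight. With $z_t(w)=(w\cdot x_t-\rho_t)/\tau_t$, define
$$L_S(w)=\sum_{t\in S}\omega_th(z_t(w)),\qquad Q_r(w)=\frac1{\epsilon^2}\sum_{t\in S_r}h''(z_t(w))\,x_tx_t^{\top}.$$
The Hessian of $L_S$ is $\sum_rQ_r$. Finally, let
$$V_S(w)=\sum_{r\ge0}4^{-r}\ln\det\bigl(I+P(w)^{-1}Q_r(w)\bigr),$$
$$F_S(w)=D_k(w,v)+L_S(w)+\tfrac1{16}V_S(w).$$
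The entries of $P^{-1}$ are polynomials in $w$, so $V_S$ is smooth on all of $\Delta$.

On an instance $x$, the algorithm predicts $w_S\cdot x$, where $w_S$ minimizes $F_S$ over $\Delta$. Its state changes only when it is given a *correction*. This is a triple $(x,\rho,\tau)$ as above with
$$|w_S\cdot x-\rho|\ge\tfrac34\tau.$$
The correction is appended to $S$. If now $W(S)\ge K\nu/2$, the current *phase* ends: the anchor is replaced by the minimizer $v^+$ of $D_k(\cdot,v)+L_S$ over $\Delta$, and $S$ is emptied.

Both $w_S$ and $v^+$ are positive, since each summand of $R_k$ has derivative $-\infty$ at 0. Also, $W(S)\le K\nu$ at all times, and we assume this in the next three lemmas. The first two show that the determinant term is small and does not destroy convexity.

LEMMA 3.1. *For all $w\in\Delta$, $V_S(w)\le8\nu/3$.*

PROOF. By continuity we may assume that $w$ is positive. Let $u_i=kw_i$ and $Z_r=P^{-1/2}Q_rP^{-1/2}$. Since $h''\le1$ and $x_t\in[0,1]^n$, we have $(Z_r)_{ii}\le u_i(1+u_i)|S_r|/(Kk)$. As $\sum_r4^{-r}|S_r|=W(S)\le Kk$,
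$$\sum_r4^{-r}(Z_r)_{ii}\le u_i(1+u_i).\tag{3.1}$$
Apply Hadamard's inequality to $I+Z_r$, and then Jensen's inequality with the weights $\frac34 4^{-r}$. This gives
$$V_S(w)\le\frac43\sum_i\ln\bigl(1+u_i(1+u_i)\bigr)\le\frac83\sum_i\ln(1+u_i)\le\frac83\nu,$$
where the last step uses $\sum_iu_i=k$. □

LEMMA 3.2. *The function $F_S-\frac12(R_k+L_S)$ is convex on $\Delta$.*

PROOF. Fix a positive $w$ and a direction $\delta$. Expand $\det(I+Z_r)$ as the sum of the principal minors of $Z_r$, and expand each minor by the Cauchy–Binet formula. The result is
$$\det(I+Z_r)=\sum_{Y,T}c_{Y,T}\prod_{i\in Y}w_i(1+kw_i)\prod_{t\in T}h''(z_t(w)),$$
where $Y\subseteq\{1,\ldots,n\}$, $T\subseteq S_r$, and the coefficients $c_{Y,T}\ge0$ do not depend on $w$.

Give each pair $(Y,T)$ probability proportional to its term. The second derivative of the logarithm of such a sum is the expected second derivative of the logarithm of a term, plus a variance. In the direction $\delta$, the second derivative of $\ln(w_i(1+kw_i))$ is at least $-2\delta_i^2/w_i^2$. By Lemma 2.2(ii), that of $\ln h''(z_t(w))$ is at least $-2h''(z_t)(\delta\cdot x_t)^2/\tau_t^2$. Writing $p_{r,i}$ for the probability that $i\in Y$, we obtain
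$$\delta^{\top}\nabla^2V_S\,\delta\ge-2\sum_i\frac{\delta_i^2}{w_i^2}\sum_r4^{-r}p_{r,i}-2\sum_r\delta^{\top}Q_r\delta.\tag{3.2}$$

The terms with $i\notin Y$ sum to the determinant of $I+Z_r$ with row and column $i$ removed. Since $(I+Z_r)^{-1}\succeq I-Z_r$,
$$p_{r,i}=1-\bigl((I+Z_r)^{-1}\bigr)_{ii}\le\min\{1,(Z_r)_{ii}\}.$$
By (3.1), treating $u_i\le1$ and $u_i>1$ separately,
$$\sum_r4^{-r}p_{r,i}\le\min\{4/3,\ u_i(1+u_i)\}\le\frac{4u_i}{1+u_i}=4w_i^2P_{ii}.$$
Thus (3.2) gives $\nabla^2V_S\succeq-8P-2\sum_rQ_r$. Hence $\nabla^2F_S\succeq\frac12\bigl(P+\sum_rQ_r\bigr)$. □

The key lemma says that each correction raises the minimum of $F_S$ in proportion to its weight.

LEMMA 3.3. *If $S'$ is obtained from $S$ by appending a correction $(x,\rho,\tau)$ of weight $\omega$, then*
$$\min_\Delta F_{S'}\ge\min_\Delta F_S+\omega/K.$$

PROOF. Let $\omega=4^{-r}$, so that $\tau=\epsilon\sqrt\omega$. Suppose the claim is false. By continuity there is a positive $w\in\Delta$ with $F_{S'}(w)<F_S(w_S)+\omega/K$. Evaluate $P$ and $Q_r$ at $w$, using the old list $S$, and put
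$$z=\frac{w\cdot x-\rho}{\tau},\qquad\sigma=\frac{x^{\top}(P+Q_r)^{-1}x}{\epsilon^2},\qquad\delta=w-w_S.$$
By the formula for the determinant of a rank one update,
$$F_{S'}(w)-F_S(w)=\omega\Bigl(h(z)+\tfrac1{16}\ln\bigl(1+h''(z)\sigma\bigr)\Bigr).$$
This difference and $F_S(w)-F_S(w_S)$ are both nonnegative, so each is less than $\omega/K$. Lemma 2.2(i) gives $|z|<1/2$, and then $h''(z)\ge4/5$ gives $\sigma<1$. By the definition of a correction,
$$|\delta\cdot x|>\tau/4.\tag{3.3}$$
We will contradict this.

The derivative of $F_S$ at $w_S$ in the direction $\delta$ is zero. By Lemma 3.2, $F_S(w)-F_S(w_S)$ is therefore at least half the amount by which $R_k+L_S$ exceeds, at $w$, its tangent plane at $w_S$. Let $b_i=\max\{w_i,(w_S)_i\}$ and $y_t=h''(z_t(w))(\delta\cdot x_t)^2/\tau^2$. Lemmas 2.1(iii) and 2.2(iii) yield
$$\sum_i\frac{k\delta_i^2}{b_i(1+kb_i)}\le\frac{4\omega}K,\qquad\sum_{t\in S_r}\frac{y_t}{1+y_t}\le\frac8K.\tag{3.4}$$
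The second inequality forces every $y_t\le1$, so
$$\delta^{\top}Q_r\delta=\omega\sum_{t\in S_r}y_t\le\frac{16\omega}K=\frac\omega{64}.\tag{3.5}$$

Write $\delta=\delta'+\delta''$, where $\delta'$ keeps the components with $(w_S)_i>2w_i$ and $\delta''$ keeps the rest. For a component of $\delta'$ we have $b_i/2\le|\delta_i|\le b_i$. By (3.4), the sum of $kb_i/(1+kb_i)$ over these components is at most $16\omega/K$. Each of them therefore has $kb_i\le1$, and
$$\|\delta'\|_1\le\frac{32\omega}{Kk}=\frac{\omega}{32k}.$$
Since $\omega|S_r|\le Kk=k^2\epsilon^2$ and $\omega/k=\tau^2/K$, it follows that
$$\delta'^{\top}Q_r\delta'\le\frac{|S_r|\,\|\delta'\|_1^2}{\epsilon^2}\le\frac{\omega}{32^2},\qquad|\delta'\cdot x|\le\frac\tau{32}.\tag{3.6}$$

For a component of $\delta''$ we have $b_i\le2w_i$, so (3.4) gives $\delta''^{\top}P\delta''\le\omega/64$. Combining this with (3.5), (3.6) and the triangle inequality,
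$$\delta''^{\top}(P+Q_r)\delta''\le\frac\omega{64}+\Bigl(\frac18+\frac1{32}\Bigr)^2\omega\le\Bigl(\frac7{32}\Bigr)^2\omega.$$
By the Cauchy–Schwarz inequality, $|\delta''\cdot x|\le\frac7{32}\epsilon\sqrt{\omega\sigma}\le\frac7{32}\tau$. With (3.6), this contradicts (3.3). □

We can now bound the number of corrections, counted with their weights.

THEOREM 3.4. *For every finite sequence of corrections $(x_t,\rho_t,\tau_t)$ given to $E(\epsilon,v_1)$, and every $\mu\in\Delta$,*
$$\sum_t\tau_t^2\le2K\epsilon^2\bigl(\nu+D_k(\mu,v_1)\bigr)+4K\sum_t\tau_t|\xi_t|.$$

PROOF. Consider a completed phase with anchor $v$, final list $S$ and weight $W\ge K\nu/2$. The minimum of the objective was 0 when the phase began. By Lemmas 3.3 and 3.1,
$$D_k(v^+,v)+L_S(v^+)\ge\frac WK-\frac\nu6\ge\frac W{2K}+\frac1{12}.$$
The function $D_k(\cdot,v)+L_S$ is $R_k$ plus a convex function, and $v^+$ minimizes it. Its value at $\mu$ therefore exceeds its minimum by at least $D_k(\mu,v^+)$. Hence
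$$\frac W{2K}+\frac1{12}\le D_k(\mu,v)-D_k(\mu,v^+)+L_S(\mu).\tag{3.7}$$
By Lemma 2.2(i), $L_S(\mu)\le2\epsilon^{-2}\sum_{t\in S}\tau_t|\xi_t|$. Sum (3.7) over the completed phases, dropping the terms $1/12$. The unfinished phase has weight less than $K\nu/2$. Since $\tau_t^2=\epsilon^2\omega_t$, the theorem follows. □

**3.1. A single tolerance.** Suppose there is no noise, $v_1=\bar v$, and a correction with tolerance $\epsilon\ge n^{-1/2}$ is given whenever the error exceeds $\epsilon$. By Theorem 3.4 and Lemma 2.1(i), this happens $O(\ln(1+n\epsilon^2)/\epsilon^2)$ times. The bound obtained from the relative entropy is $O((\ln n)/\epsilon^2)$. The two differ most near $\epsilon=n^{-1/2}$, the scale that determines the absolute loss.

**3.2. Finite precision.** Exact minimization is not needed. Suppose the prediction is computed to within a quarter of the smallest tolerance in use. An error of more than $\tau$ in the computed prediction then still gives a correction.

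At the end of a phase, let $\eta=1/(48k)$ and find a rational $\hat v\in\Delta$ with $\|\hat v-v^+\|_\infty\le\eta/n$. Use $\tilde v=(1-\eta)\hat v+\eta\bar v$ as the new anchor. Then $(1-\eta)v_i^+\le\tilde v_i\le v_i^++2\eta/n$. The derivative of $D_k(\mu,v)$ with respect to $v_i$ is $P_{ii}(v)(v_i-\mu_i)$, which lies between $-k\mu_i/v_i$ and $k$. Hence
$$D_k(\mu,\tilde v)\le D_k(\mu,v^+)+4\eta k=D_k(\mu,v^+)+\tfrac1{12}.$$
The spare term in (3.7) pays for this, so Theorem 3.4 remains true.

Every new anchor now has components at least $\eta/n$. Both objectives are convex, with Hessian at least $I/4$, and can be evaluated to any desired precision in polynomial time. The ellipsoid method (Grötschel *et al.* 1988) therefore finds the required approximations. For $v_1=\bar v$, the time is polynomial in $n$, $|S|$, the bit length of the data, and the logarithm of the reciprocal of the smallest tolerance.

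## 4. Combining tolerances and more general loss functions

*Level* $j\ge1$ has tolerance $2^{-j}$. Let $j_0=\lfloor\frac12\log n\rfloor$. We partition the levels into groups.

- Each level $j>j_0$ is a *fine group* by itself.
- A level $j\le j_0$ has *height* $d=j_0+1-j$. For $g\ge0$, the levels with $2^g\le d<2^{g+1}$, if there are any, form the *coarse group* $G_g$.

At height $d$ we have $4^{d-1}\le n4^{-j}<4^d$, and so
$$d/2\le\ln(1+n4^{-j})\le2d.\tag{4.1}$$
For a group $G$, let $\epsilon_G$ be its largest tolerance, and let $k_G,\nu_G$ be the corresponding values of $k,\nu$.

Each group has a finite family of initial vectors $v$, with weights $\pi_G(v)>0$ summing to at most 1. In algorithm $A$ the family is always $\{\bar v\}$, with weight 1. Algorithm $A^*$ differs only in that its coarse groups use the families of Lemma 4.3 below.

For each group $G$, each nonempty $J\subseteq G$ and each $v$ in the family, we run a copy $E_{J,v}$ of $E(\epsilon_G,v)$. The *pool* of a level $j\in G$ consists of the copies with $j\in J$. Each pool keeps its own voting weights, initially $2^{-|G|}\pi_G(v)$. Trial $t$ proceeds as follows.

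1. For each level $j\le\lceil2\log(t+1)\rceil$, take a weighted median of the predictions of its pool. Let $I_j$ be the closed interval of radius $2^{-j}$ about this median. Let $I_0=[0,1]$.
2. Predict a point of the last nonempty set among $I_0,\ I_0\cap I_1,\ I_0\cap I_1\cap I_2,\ldots$
3. If $\rho_t$ lies in all the intervals, do nothing. Otherwise *charge* the trial to the least $j$ with $\rho_t\notin I_j$. Every copy in that pool whose error exceeded $2^{-j}$ has its weight in that pool halved, and is given the correction $(x_t,\rho_t,2^{-j})$.

Fix a sequence of examples, a vector $\mu\in\Delta$ and a loss function $\ell$, and write $B=B_\ell(n)$. Define
$$a_j=4^j\ell(2^{-j}),\qquad a_G=\max_{j\in G}a_j,$$
$$c_G=\epsilon_G^2\min_v\Bigl(\nu_G+D_{k_G}(\mu,v)+\ln\frac1{\pi_G(v)}\Bigr).$$
By (4.1), a level of height $d$ has $d\,a_j\le2B$. In particular,
$$a_{G_g}\le2^{1-g}B.\tag{4.2}$$

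LEMMA 4.1. *For both $A$ and $A^*$,*
$$\sum_t\ell\bigl(|\lambda_t-\rho_t|/4\bigr)\le O\Bigl(B+\sum_ga_{G_g}c_{G_g}\Bigr)+6\sum_t\ell(8K|\xi_t|).$$

PROOF. Let $T_j$ be the set of trials charged to level $j$. These sets are disjoint. If $t\in T_j$, then $\rho_t\in I_0\cap\cdots\cap I_{j-1}$, so $\lambda_t\in I_{j-1}$ and $|\lambda_t-\rho_t|\le4\cdot2^{-j}$. On an uncharged trial the error is at most $2/(t+1)^2$. By (2.1),
$$\sum_t\ell\bigl(|\lambda_t-\rho_t|/4\bigr)\le\ell(1)+\sum_j|T_j|\,\ell(2^{-j}).\tag{4.3}$$

Fix a group $G$ and a vector $v$ attaining the minimum in $c_G$. Partition the levels of $G$ with $a_j>0$ into the sets
$$J_s=\{j\in G:2^{-s-1}a_G<a_j\le2^{-s}a_G\},\qquad s=0,1,\ldots$$
For nonempty $J_s$, let $U_s\subseteq\bigcup_{j\in J_s}T_j$ be the set of trials on which $E_{J_s,v}$ is corrected. Apply Theorem 3.4 to this copy. The terms on the right with $8K|\xi_t|<\tau_t$ total at most half of the left side, so
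$$\sum_{t\in U_s}\tau_t^2\le4Kc_G+\sum_{t\in U_s:\ 8K|\xi_t|\ge\tau_t}\tau_t\cdot8K|\xi_t|.$$
Multiply by $2^{-s}a_G$, which lies between $\ell(\tau_t)/\tau_t^2$ and $2\ell(\tau_t)/\tau_t^2$ for $t\in U_s$. By (2.1), $\ell(\tau)y/\tau\le\ell(y)$ whenever $y\ge\tau$. Therefore
$$\sum_{t\in U_s}\ell(\tau_t)\le4K2^{-s}a_Gc_G+2\sum_{t\in U_s}\ell(8K|\xi_t|).\tag{4.4}$$

When a weighted median errs by more than $2^{-j}$, so do copies holding at least half of the weight. For $j\in J_s$, Lemma 2.3 thus gives
$$|T_j|\le3|U_s\cap T_j|+3|G|+4\ln(1/\pi_G(v)).$$
Multiply by $\ell(2^{-j})$ and sum over $j\in G$. Using (4.4) and $\sum_{j\in G}\ell(2^{-j})\le\frac43a_G\epsilon_G^2$, we get
$$\sum_{j\in G}|T_j|\ell(2^{-j})\le25Ka_Gc_G+3|G|\sum_{j\in G}\ell(2^{-j})+6\sum_{j\in G}\sum_{t\in T_j}\ell(8K|\xi_t|).$$

Now sum over all groups. Each trial appears at most once in the last terms. Since $|G|=O(\ln(1+n))$ and $\sum_j\ell(2^{-j})\le\ell(1)$, the middle terms total $O(B)$. The term $\ell(1)$ in (4.3) is also $O(B)$.

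It remains to bound the first terms for the fine groups. If $G=\{j\}$ with $j>j_0$, then $k_G/n\le K4^{j-j_0}$. By Lemma 2.1(i) and (2.1),
$$a_Gc_G\le\ell(2^{-j})(2\nu_G+n)=O\bigl((j-j_0)2^{j_0-j}\bigr)\,n\,\ell(2^{-j_0}).$$
These sum to $O(n\,\ell(2^{-j_0}))$, which is $O(B)$ because $1\le n4^{-j_0}<4$. □

The next two lemmas control the sum over the coarse groups. The first uses regularity of the loss, and the second uses a larger family of initial vectors.

LEMMA 4.2. *If $\ell$ is regular, then $\sum_g2^ga_{G_g}=O(B)$.*

PROOF. Let $\alpha(d)$ be the value of $a_j$ at height $d$. We may assume that some $\alpha(d)$ is positive. The zeros of $\alpha$ form an initial segment, and $\ln\alpha$ is concave on the remaining heights. Let $d_0$ maximize $d\alpha(d)$.

For $d>d_0$, comparison of $d_0$ with $d_0+1$ and concavity give
$$\alpha(d)\le\alpha(d_0)(1+1/d_0)^{d_0-d}\le2\alpha(d_0)2^{-d/d_0}.$$
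For $d<d_0$, comparison with $d_0-1$ gives
$$\alpha(d)\le\alpha(d_0)\bigl(1+1/(d_0-1)\bigr)^{d_0-d}\le3\alpha(d_0).$$
Thus $\alpha(d)\le6\alpha(d_0)2^{-d/d_0}$ for every $d$, and
$$\sum_g2^ga_{G_g}\le6\alpha(d_0)\sum_g2^g2^{-2^g/d_0}=O(d_0\alpha(d_0))=O(B).\qquad□$$

LEMMA 4.3. *The coarse groups can be given families of at most $4^n$ initial vectors such that $\sum_g2^{-g}c_{G_g}=O(1)$ for every $\mu\in\Delta$.*

PROOF. Fix $G=G_g$ and put $\theta=\epsilon_G^2$, so that $1\le n\theta\le16^{2^g}$. A *sketch* is a vector $y$ with $\|y\|_1\le1$ and components in $\{0,\theta,2\theta,4\theta,\ldots\}$. Since $1/\theta\le n$, there are at most $\binom{2n}n\le4^n$ sketches. To each we associate the initial vector
$$v=y/2+(1-\|y\|_1/2)\,\bar v.$$
Let $p=1/(2n\theta)$. The weight of the sketch is the probability of drawing it when the components are independent, equal to 0 with probability $1-p$ and to $2^r\theta$ with probability $p2^{-r-1}$.

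Given $\mu$, call $i$ *heavy* if $\mu_i\ge\theta$. Round every $\mu_i$ down to an allowed value to obtain a sketch. Since $p\le1/2$, its weight satisfies
$$\ln(1/\pi_G(v))\le1/\theta+\sum_{i\text{ heavy}}\ln(4n\mu_i).$$
For heavy $i$ we have $2/3\le\mu_i/v_i\le4$, so by Lemma 2.1(ii) the $i$th term of $D_{k_G}(\mu,v)$ is at most 2. For the other $i$ we have $v_i\ge1/(2n)$, so the term is at most $k_G(\mu_i\ln(2n\mu_i)+v_i)$. As $\nu_G\le k_G=K/\theta$,
$$c_G=O\Bigl(1+\sum_i\min\{\mu_i,\theta\}\ln(2+n\mu_i)\Bigr).$$

Because $\sum_i\mu_i=1$, it now suffices to show that for every $s>0$,
$$\sum_g2^{-g}\min\{1,16^{2^g}/s\}\ln(2+s)=O(1).$$
The indices with $16^{2^g}\ge\sqrt{2+s}$ have $2^g\ge\ln(2+s)/(2\ln16)$, so their terms sum to $O(1)$. For any other index, $s>1$ and the term is at most $2^{-g}\sqrt{2+s}\,\ln(2+s)/s=O(2^{-g})$. □

THEOREM 4.4. *There is an absolute constant $C$ such that the following hold for every $n\ge2$, every finite sequence of examples in $[0,1]^n\times[0,1]$, and every $\mu\in\Delta$.*

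*(a) The predictions of $A^*$ satisfy, for every loss function $\ell$,*
$$\sum_t\ell\bigl(|\lambda_t-\rho_t|/C\bigr)\le B_\ell(n)+\sum_t\ell\bigl(|\mu\cdot x_t-\rho_t|\bigr).$$

*(b) The predictions of $A$ satisfy the same inequality for every regular $\ell$. They satisfy it for every loss function if $B_\ell(n)$ is multiplied by $\log\log(4n)$.*

*(c) The time used by $A$ on trial $t$ is polynomial in $n$, $\log t$ and the largest bit length of a number in the data.*

PROOF. For $A^*$, (4.2) and Lemma 4.3 give $\sum_ga_{G_g}c_{G_g}=O(B)$. For $A$, Lemma 2.1(i) and (4.1) give
$$c_{G_g}\le K\bigl(2+\ln(1+n\epsilon_{G_g}^2)\bigr)=O(2^g).$$
The sum is then $O(B)$ for regular $\ell$ by Lemma 4.2. It is $O(B\log\log(4n))$ for all $\ell$ by (4.2).

In each case, Lemma 4.1 gives the claim with $\ell(|\lambda_t-\rho_t|/4)$ on the left, an absolute factor $C_1$ on the first term on the right, and $6\ell(8K|\xi_t|)$ in the second. Apply this to $\tilde\ell(z)=\ell(z/C_2)$, where $C_2=\max\{C_1,48K\}$. This loss is regular if $\ell$ is. By (2.1), $C_1B_{\tilde\ell}(n)\le B_\ell(n)$ and $6\tilde\ell(8Kz)\le\ell(z)$. This proves (a) and (b) with $C=4C_2$.

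For (c), the coarse groups contain at most $2^{j_0}\le\sqrt n$ copies in all, and each stores at most $K^24^{j_0}=O(n)$ examples. On trial $t$ there are $O(\log t)$ active fine groups, and the copy at level $j$ stores $O(nj)$ examples. Now apply Section 3.2. □

**4.1. Particular losses.** The powers $z^p$, the insensitive losses $\max\{z-\delta,0\}^p$ (both with $p\ge1$), and the Huber losses $z^2-\max\{z-\delta,0\}^2$ are regular, since $z\ell'(z)/\ell(z)$ is nonincreasing for each. For $z^p$, the substitution $y=nz^2$ gives
$$B_\ell(n)=n^{1-p/2}\max_{0<y\le n}y^{p/2-1}\ln(1+y),$$
from which the first three lines of the table follow. For the last two lines, evaluate at $z=\delta$ or $z=2\delta$, and use $\ln(1+nz^2)/z\le(1+\ln(1+n\delta^2))/\delta$ for $z\ge\delta$. In particular, one run of $A$ satisfies both
$$\sum_t|\lambda_t-\rho_t|=O\Bigl(\sqrt n+\min_\mu\sum_t|\mu\cdot x_t-\rho_t|\Bigr)$$
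and
$$\sum_t(\lambda_t-\rho_t)^2=O\Bigl(\ln n+\min_\mu\sum_t(\mu\cdot x_t-\rho_t)^2\Bigr).$$

**4.2. More general linear functions.** Suppose $\|x_t\|_\infty\le M$ and $|\rho_t|\le cM$, and we compete with all $\mu\in\mathbf R^n$ with $\|\mu\|_1\le c$. We use the reduction of Littlestone *et al.* (1995). Replace $x$ by the vector of the $2n+1$ numbers $\frac12\pm\frac{x_i}{2M}$ and $\frac12$, and replace $\rho$ by $\frac12+\frac{\rho}{2cM}$. Then $\frac12+\frac{\mu\cdot x}{2cM}$ is a fixed weighted average of the new components. The reduction does not depend on $\ell$, so Theorem 4.4 carries over with $B_\ell(n)$ replaced by
$$\max_{0<z\le1}\ell(2cMz)\frac{\ln(1+(2n+1)z^2)}{z^2}.$$
For example, the total absolute error is $O(cM\sqrt n+N)$.

## 5. Lower bounds

Our adversary uses a product of two constructions of Littlestone *et al.* (1995), one based on binary strings and one on Hadamard matrices. Its second stage follows theirs.

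THEOREM 5.1. *Let $n\ge2$ and $N\ge0$, and let $\ell$ be a loss function with $\ell(1)>0$. For every deterministic algorithm there are a finite sequence of examples and a $\mu\in\Delta$ such that $\sum_t\ell(|\mu\cdot x_t-\rho_t|)\le N$ and*
$$\sum_t\ell\bigl(22|\lambda_t-\rho_t|\bigr)\ge B_\ell(n)+N.$$

PROOF. Let $z$ attain the maximum defining $B_\ell(n)$. Let $q$ be the largest power of two not exceeding $\min\{z^{-2},n/2\}$. Put $b=\lfloor\log(n/q)\rfloor\ge1$ and $m=qb$. We claim that
$$m\ge\frac{\ln(1+nz^2)}{4z^2}.\tag{5.1}$$
If $z^{-2}>n/2$, then $m>n/4$, which suffices. Otherwise $q>1/(2z^2)$ and $\ln(1+nz^2)\le\ln(1+2^{b+1})\le2b$.

Let $H$ be a $q\times q$ Hadamard matrix. Index $q2^b\le n$ of the components by pairs $(i,s)$ with $1\le i\le q$ and $s\in\{-1,1\}^b$. The first stage has one instance for each pair $(r,l)$ with $1\le r\le q$ and $1\le l\le b$. Its component $(i,s)$ is $(1+H_{ri}s_l)/2$, and its unused components are 0. For $y\in[-1,1]^{q\times b}$, the weights
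$$\mu_{(i,s)}=\frac1q\prod_{l=1}^b\frac{1+s_ly_{il}}2$$
define a vector in $\Delta$ whose value on instance $(r,l)$ is $\frac12+\frac1{2q}\sum_iH_{ri}y_{il}$. As $y$ varies, these response vectors fill a parallelepiped in $[0,1]^m$. Since $|\det H|=q^{q/2}$, its volume is $q^{-m/2}$.

Let $a=1/(2e\sqrt q)$. Let $\Omega_t$ be the $(m-t)$-dimensional volume of the section of the parallelepiped determined by the first $t$ responses, where a point has volume 1. As a function of $\rho_t$, the quantity $\Omega_t$ integrates to $\Omega_{t-1}$. After seeing $\lambda_t$, the adversary can therefore choose $\rho_t$ so that
$$\Omega_t\ge\Omega_{t-1}\cdot\frac1{2a}\exp\bigl(-|\lambda_t-\rho_t|/a\bigr).$$
All the sections are then nonempty, so some $\mu\in\Delta$ agrees with every response of this stage. Multiplying the inequalities gives
$$1\ge\exp\Bigl(m-\frac1a\sum_t|\lambda_t-\rho_t|\Bigr),$$
so the average error is at least $a$. By (2.1), Jensen's inequality and (5.1), and since $8e<22$,
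$$\sum_{t\le m}\ell\bigl(22|\lambda_t-\rho_t|\bigr)\ge4m\,\ell(q^{-1/2})\ge4m\,\ell(z)\ge B_\ell(n).$$

For the second stage, choose a positive integer $m'\ge N/\ell(1)$ and $\zeta\in[0,1/2]$ with $\ell(2\zeta)=N/m'$. Present $(1/2,\ldots,1/2)$ on $m'$ trials, and respond with whichever of $1/2\pm\zeta$ is farther from the prediction. This adds at most $N$ to the loss of $\mu$, and at least $N$ to the sum in the theorem. □

One might suspect that optimal algorithms for the separate losses can always be merged into one. This is false, even without noise.

THEOREM 5.2. *For every $C\ge1$ there is a finite class of $[0,1]$-valued functions with the following property. For each deterministic algorithm there are a loss function $\ell$ and a noise-free sequence on which $\sum_t\ell(|\lambda_t-\rho_t|/C)>5$, although another algorithm has total $\ell$-loss at most 5 on every noise-free sequence.*

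PROOF. Choose an integer $r>10C$ and let $\gamma=1/(4r)$. Build a tree of depth $r$, numbering its internal nodes $u=1,2,\ldots$ in breadth-first order. Node $u$ owns $\gamma^{-2u}$ instances and has one child for each assignment of signs to them. A root-to-leaf path $\pi$ defines a function $f_\pi$. It equals $\frac12\pm\gamma^u$ on the instances of each internal node $u\in\pi$, with the signs that $\pi$ selects, and $\frac12$ elsewhere. Define
$$\ell_\pi(z)=\sum_{u\in\pi}\gamma^u\max\{z-\gamma^u/(2C),\,0\}.$$
An adversary can descend the tree, forcing an error of at least $\gamma^u$ on every instance of each node $u$ it visits. For the resulting path, $\sum_t\ell_\pi(|\lambda_t-\rho_t|/C)\ge r/(2C)>5$.

Now consider an algorithm that knows $\pi$. At each node of $\pi$ it follows $f_\pi$ until it first errs at that node. In all other cases it predicts $1/2$. For $z\le2\gamma^u$, the terms of $\ell_\pi(z)$ from nodes numbered below $u$ vanish. Hence $\ell_\pi(z)\le2z\gamma^u$ if $u\in\pi$, and $\ell_\pi(z)\le2z\gamma^{u+1}$ otherwise.

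If the target is $f_\pi$, there is no loss. Otherwise the node where its path leaves $\pi$ costs at most 4. Each later node $u$ of $\pi$ causes at most one error, of size $\gamma^u$, and these cost at most $1/2$ in all. Each later node of the target's path costs at most $2\gamma$, which again totals at most $1/2$. □

## 6. Conclusion

For weighted averages, the single function $\ln(1+nz^2)/z^2$ determines the optimal bound for every convex loss, up to a constant scaling of the errors. The learner does not need to know which loss will be used.

We have not shown that polynomial time suffices for optimality under all convex losses. Our analysis of $A$ loses its factor of $\log\log n$ on losses that behave like $z^2/\ln(2+nz^2)$. The algorithm $A^*$ avoids this by guessing the large components of $\mu$, and we do not know whether that search can be avoided.

Our constant $C$ is large, and we have made no attempt to reduce it. Our final bounds also do not improve when the comparison vector has high entropy, as those of Littlestone *et al.* (1995) do for the square loss. It would be interesting to obtain that improvement for all losses at once. Finally, in view of Theorem 5.2, one may ask which other classes of functions admit a simultaneously optimal algorithm.
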